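# The Distortion of the Gradient Flow Metric of Deep Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a linear convolutional network induces a Riemannian metric on its function space, namely the inverse of the neural tangent kernel. We ask how far this metric is from a multiple of the Euclidean one when the network has $H$ layers with random filters. The answer is decided by the strides. If the network downsamples at bounded intervals in at least one direction, the condition number of the metric is polynomial in $H$. If it does so in every direction, all but an arbitrarily small fraction of the normalized eigenvalues lie in a compact subinterval of $(0,\infty)$ that does not depend on $H$. If all strides equal one, the condition number for $D$-dimensional signals is $\exp(H^{1/D+o(1)})$. In that case no imbalance between the layers and no layerwise preconditioner lowers the exponent $1/D$.

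## 1 INTRODUCTION

Training moves the parameters of a neural network, while the loss sees only the function they represent. The neural tangent kernel (NTK) of Jacot et al. (2018) translates between the two. For balanced fully connected linear networks, it turns gradient flow into a Riemannian gradient flow on function space (Bah et al., 2022). Achour, Kohn and Rauhut (2026) obtained such a metric for linear **convolutional** networks without assuming balancedness. Their result covers one-dimensional signals when the strides exceed one, and higher-dimensional signals with arbitrary strides.

The existence of the metric does not tell us how unevenly it treats different directions in function space. In this paper, we determine how this distortion grows with depth. The answer divides the architectures differently. For example, stacks of $3\times3$ filters carry a metric both for stride two and for stride one. Its condition number is polynomial in the depth $H$ in the first case, and at least $e^{c\sqrt H}$ in the second.

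### 1.1 Gradient flow and the condition number of its metric

Fix $D\ge1$, $k\ge2$ and an infinite sequence of single-channel layers. In direction $m\in\{1,\dots,D\}$, layer $l$ has filter size $2\le k_l^{(m)}\le k$ and stride $1\le s_l^{(m)}\le k$. The network of depth $H\ge2$ consists of the first $H$ layers. We assume that every direction $m$ is of one of two types:

- **strided:** among any $k$ consecutive layers, at least one has $s_l^{(m)}>1$;
- **unstrided:** $s_l^{(m)}=1$ for all $l$.

After enlarging $k$, this holds whenever a fixed block of layers is repeated. We put $q=k^D$. The letters $c,C$ denote positive constants that depend only on $D$ and $k$ and may change from line to line.

We identify the filters of layer $l$ with the space $\mathcal P_l$ of real polynomials of degree less than $k_l^{(m)}$ in each $x_m$. The Euclidean norm $\|\cdot\|$ of the coefficients of a polynomial is its $L^2$ norm on the unit torus $\mathbb T^D\subset\mathbb C^D$ with normalized Haar measure. A filter satisfies $|w|\le\sqrt q\,\|w\|$ on $\mathbb T^D$.

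Write $t_l^{(m)}=s_1^{(m)}\cdots s_{l-1}^{(m)}$ and $x^{[t]}=(x_1^{t^{(1)}},\dots,x_D^{t^{(D)}})$. The end-to-end filter of $\theta=(w_1,\dots,w_H)$ is
$$
v=\mu(\theta)=\prod_{l=1}^H w_l(x^{[t_l]});
$$
see Kohn et al. (2022) and Achour et al. (2026). Let $J=[J_1|\cdots|J_H]$ be the Jacobian of $\mu$ at $\theta$, and let $K_\theta=JJ^\top$ be the NTK. Gradient flow for a loss $\ell\circ\mu$ satisfies $\dot v=-K_\theta\nabla\ell(v)$ and conserves $\delta_l=\|w_{l+1}\|^2-\|w_l\|^2$. The Riemannian metric is the inverse of $K_\theta$ on $\operatorname{im}J$.

For a positive semidefinite matrix $K$, let $\kappa(K)$ be the ratio of its largest to its smallest nonzero eigenvalue. Thus $\sqrt{\kappa(K_\theta)}$ is the ratio of the longest to the shortest axis of the unit ball of the metric.

**From now on, the $w_l$ are independent and uniformly distributed on the unit spheres of the $\mathcal P_l$.** We write $\lambda_j$ for the nonzero eigenvalues of $K_\theta/\|v\|^2$.

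The tuple $\theta$ is balanced. All other values of $\delta$ are obtained from the rescalings $\theta_\beta=(\sqrt{\beta_l}\,w_l)_l$ with $\beta_l>0$. Gaussian initialization with arbitrary layer variances is of this form. By multilinearity,
$$
K_{\theta_\beta}=\beta_1\cdots\beta_H\sum_l\beta_l^{-1}J_lJ_l^\top,
\qquad\text{so}\qquad
\kappa(K_{\theta_\beta})\le\frac{\max_l\beta_l}{\min_l\beta_l}\,\kappa(K_\theta).
\tag{1}
$$
More generally, preconditioning the gradient of layer $l$ by a positive definite matrix $B_l$ replaces the NTK by
$$
K^B=\sum_lJ_lB_lJ_l^\top .
$$

### 1.2 Main contributions

We establish the following for deep networks:

- With at least one strided direction, $\kappa(K_\theta)=H^{\Theta(1)}$ with high probability (Theorem 5).
  - If all directions are strided, the expected fraction of the $\lambda_j$ outside $[\varepsilon,1/\varepsilon]$ is at most $C\varepsilon^c$, at every depth.
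- With all strides equal to one, $cH^{1/D}\le\log\kappa(K_\theta)\le CH^{1/D}\log H$ with high probability (Theorem 7). For $D=1$ the factor $\log H$ is not needed.
  - All but a vanishing fraction of the $\lambda_j$ tend to zero.
  - The lower bound holds simultaneously for all $\delta$ and all $K^B$.

Table 1 collects these results. They also hold for standard Gaussian filters with their own $\delta$, as far as the condition number is concerned. Indeed, the ratio in (1) is then at most $H^3$ with probability $1-C/H$.

| **Architecture** | **$\log\kappa(K_\theta)$** | **Most of the $\lambda_j$** |
|---|---|---|
| all directions strided | $\Theta(\log H)$ | are of order one |
| some direction strided | $\Theta(\log H)$ | (not studied) |
| stride one, $D\ge2$ | $H^{1/D}$, up to a factor $O(\log H)$ | tend to zero |
| stride one, $D=1$ | $\Theta(H)$ | tend to zero |

*Table 1: Distortion of the gradient flow metric at a random network of depth $H$.*

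**Remark 1.** For stride one, the metric can depend on the order of the factors of $v$, even when $D\ge2$. Take unit filters $a,b$ of the same format. The pairs $(\sqrt{\beta_1}a,\sqrt{\beta_2}b)$ and $(\sqrt{\beta_1}b,\sqrt{\beta_2}a)$ have the same $v$ and $\delta$. The diagonal entries of their NTKs at the constant coefficient differ by $\delta_1(b(0)^2-a(0)^2)$. Thus the metric of Achour et al. (2026) has to be understood with a local choice of order. Our bounds cover every order, since reordering only permutes the $\beta_l$ in (1).

### 1.3 Relation to previous works

**Geometry of linear convolutional networks.** Kohn et al. (2022) identified the invariants $\delta_l$ and the local metrics they define. For $D=1$, Kohn et al. (2024) described the singular points of the function space and the critical points of $\mu$, and Diederen et al. (2026) proved that gradient flow converges. Marcotte et al. (2026) study the existence of intrinsic metrics for other architectures. These works, like that of Achour et al. (2026), do not estimate how the nonzero spectrum depends on depth.

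**Conditioning of finite networks.** The closest quantitative work we know is by Zhao et al. (2024). They bound the Gauss–Newton condition number of deep linear networks by condition numbers of partial products, and they discuss convolutions through Toeplitz matrices. Singh et al. (2023) bound Hessian ranks of convolutional networks. For fully connected networks, imbalance yields lower bounds on NTK eigenvalues (Min et al., 2023; Al Mamun et al., 2026). Matveev et al. (2026) study convolutional NTKs when width and depth grow together. We know of no earlier polynomial bound for overlapping strided filters, and of no earlier result giving the exponent $1/D$.

**Vanishing gradients.** Shamir (2019) and Dai and Heckel (2019) proved exponential lower bounds on the training time of deep scalar and single-channel linear networks. Their mechanism is the small overall size of the gradient. The condition number does not depend on that size, so it measures a different obstruction.

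**Methods.** Bounding a smallest singular value by distances of columns to the span of the others is standard (Rudelson and Vershynin, 2008). Bhaskara et al. (2019) apply it to columns that are polynomials of fixed degree in random vectors. Here we need blocks of dependent rational columns, and degrees that grow with $H$. Polynomial approximation is the classical route to eigenvalue decay for analytic kernels (Little and Reade, 1984; Belkin, 2018). For strided networks we use reverse martingales in the manner of Gordin (1969). We also use the fact, familiar from wavelet theory, that filtering followed by downsampling keeps trigonometric degrees bounded (Lawton, 1991).

## 2 SEPARATING ONE LAYER FROM THE OTHERS

In this section, we reduce the problem to an estimate for a single random filter. For a variation $\dot\theta=(\dot w_1,\dots,\dot w_H)$, we write $\dot v=J\dot\theta$, and $\xi_l$ for the component of $\dot w_l$ orthogonal to $w_l$.

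**Observation 2.** Put $u_l=v/w_l(x^{[t_l]})$. This polynomial is independent of $w_l$, and $J_l\dot w_l=\dot w_l(x^{[t_l]})\,u_l$. Hence $\|J_l\|\le\sqrt q\,\|u_l\|$ and
$$
\frac{\dot v}{v}=\sum_{l=1}^H\frac{\dot w_l}{w_l}(x^{[t_l]}).
\tag{2}
$$

Our aim is to find numbers $\gamma_l>0$ such that
$$
\|\dot v\|^2\ge\|v\|^2\sum_{l=1}^H\gamma_l\|\xi_l\|^2\qquad\text{for all }\dot\theta.
\tag{3}
$$

**Lemma 3.** *Assume (3) with all $\gamma_l>0$. Then $\ker J=\{(a_lw_l)_l:\sum_la_l=0\}$. For $0<\varepsilon\le1$, call layer $l$ bad if $\gamma_l<\varepsilon$ or $\|J_l\|^2>\|v\|^2/\varepsilon$. If there are $b$ bad layers, then at most $qb$ of the $\lambda_j$ are below $\varepsilon^2/5$, and at most $qb+qH\varepsilon$ are above $\varepsilon^{-2}$.*

In particular, the number of the $\lambda_j$ lies between $H$ and $qH$. Proofs not given in the main text are in the Appendix.

To detect one summand in (2), we take finitely many measurements. A **probe** of size $N\ge2$ is one of the following linear maps $f\mapsto\mathcal Of\in\mathbb C^{N^D}$. Each has two parameters $d$ and $\eta$.

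- A **jet probe** lists the Taylor coefficients of $f$ at a point $x^0\in\mathbb T^D$, with multi-indices in $\{0,\dots,N-1\}^D$. Here $d=DN$ and $\eta=1/N$.
- A **grid probe** lists the values of $f$ on $X=X_1\times\dots\times X_D\subset\mathbb T^D$. Each $X_m$ consists of $N$ points at mutual distance at least $\eta$, where $0<\eta\le1/N$. Here $d=N^D$.

The next result is the main technical step. It says that all logarithmic variations of a random filter stay away from any given subspace of small relative dimension.

**Proposition 4.** *Let $c_0=(2k)^{-D}/(2\,D!)$. Let $\mathcal O$ be a probe of size $N$, and let $E\subset\mathbb C^{N^D}$ be a complex subspace with $\mathcal O1\in E$ and $\dim E\le c_0N^D$. Let $w$ be uniform on the unit sphere of $\mathcal P_l$, and let $0<\tau\le1/2$. With probability at least $1-\tau$,*
$$
\operatorname{dist}\big(\mathcal O(\xi/w),E\big)\ge(\tau\eta)^{Cd}\,\|\xi\|
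\qquad\text{for all }\xi\in\mathcal P_l\text{ with }\xi\perp w.
$$

For stride one, $E$ must contain the contributions of all other layers, so we need $N\asymp H^{1/D}$. With strides, a probe of bounded size will suffice.

## 3 CONVOLUTIONS WITH STRIDES

We first treat networks that downsample. The filters may be larger than the strides.

**Theorem 5.** *Let at least one direction be strided.*

*a) With probability at least $1-C/H$, all $\lambda_j$ lie in $[H^{-C},H^C]$.*

*b) If all directions are strided, then for all $H$ and all $0<\varepsilon\le1$,*
$$
\mathbb E\,\#\{j:\lambda_j\notin[\varepsilon,1/\varepsilon]\}\le C\varepsilon^cH .
$$

*c) With probability at least $1-CH^{-1/4}$, we have $\kappa(K_{\theta_\beta})\ge\sqrt H$ for all $\beta$.*

When the filter sizes equal the strides, $v$ is the tensor product of the filters. Then one $\lambda_j$ equals $H$ and all others equal $1$. Overlapping filters destroy this product structure and create parameters where $J$ drops rank. Part b) says that most of the spectrum nevertheless remains of order one.

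Parts a) and b) follow from Lemma 3 and the next estimate.

**Proposition 6.** *Let at least one direction be strided. Put $L=1$ if all directions are strided, and $L=H$ otherwise. There are random variables $\gamma_l$ for which (3) holds almost surely and*
$$
\mathbb P\big(\gamma_l<(\tau/L)^C\big)\le C\tau\qquad\text{for all }l\le H\text{ and }0<\tau\le1/2.
$$

To prove it, we regard $|v|^2/\|v\|^2$ as a probability density on the torus and condition (2) on $x^{[t_l]}$. This compresses all earlier layers into one quotient of trigonometric polynomials, of bounded degree in each strided direction. Layers far above $l$ are constant along the strided directions of a suitable grid. Only boundedly many layers remain, and Proposition 4 separates layer $l$ from them.

## 4 CONVOLUTIONS WITH ALL STRIDES EQUAL TO ONE

Without downsampling, all summands in (2) vary on the same scale, and they are close to being linearly dependent.

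**Theorem 7.** *Let all strides be one. With probability at least $1-CH^{-c}$, the following statements hold.*

*a) All $\lambda_j$ lie in $[\exp(-CH^{1/D}\log H),\,H^C]$. For $D=1$, they lie in $[e^{-CH},H^C]$.*

*b) At least $cH$ of the $\lambda_j$ are below $\exp(-cH^{1/D})$. All but $CH^{1-c}$ of them are below $H^{-c}$.*

*c) For all positive definite $B_1,\dots,B_H$, which may depend on $\theta$,*
$$
\kappa(K^B)\ge\exp(cH^{1/D}).
$$
*In particular, this bound holds for all $K_{\theta_\beta}$.*

The two theorems determine the local speed of gradient descent. Suppose that the inputs are whitened and the labels are generated by $v$. The squared-error loss of $\theta'$ is then a multiple of $\|\mu(\theta')-v\|^2$.

**Corollary 8.** *Linearize gradient descent for this loss at the minimizer $\theta$, and choose the best constant step size. Consider the number of steps needed to halve every error $\dot v\in\operatorname{im}J$. With probability tending to one, this number is $H^{\Theta(1)}$ if some direction is strided, and $\exp(H^{1/D+o(1)})$ otherwise. In the second case it is at least $\exp(cH^{1/D})$ for every fixed layerwise preconditioner.*

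*Proof.* One step maps $\dot v$ to $(I-hK^B)\dot v$, where $h$ is proportional to the step size. With $\kappa=\kappa(K^B)$, the least possible norm of this symmetric operator on $\operatorname{im}J$ is $(\kappa-1)/(\kappa+1)$. Hence the number of steps is of order $\kappa$, and Theorems 5 and 7 apply. ∎

## 5 CONCLUSION

Regular downsampling in a single direction makes the gradient flow metric of a deep random convolutional network polynomially conditioned. Without downsampling, a higher signal dimension slows the growth of the condition number but does not make it polynomial, whatever the invariants $\delta$ are.

For stride one and $D\ge2$, our bounds on $\log\kappa$ differ by a factor $\log H$. We have not determined the polynomial exponent in the strided case. Our results concern random points, such as an initialization or a random teacher, and it remains open whether the same separation holds along entire training trajectories.

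## A PROOFS

### A.1 Standard estimates

**(F1) Bernstein–Walsh inequality.** Let $F$ be a vector-valued polynomial of degree at most $d$ in at most $q$ complex variables. Dilating a closed ball or polydisc about its center by $R\ge1$ increases $\max\|F\|$ by a factor at most $R^d$. The maxima over the real and the complex unit ball differ by a factor at most $C^d$.

**(F2) Remez inequality** (Brudnyi and Ganzburg, 1973). Let $F$ be a polynomial of degree $d$, let $V\subset\mathbb R^n$ be a convex body, and let $S\subset V$ have positive measure. Then
$$
\sup_V|F|\le\big(4n|V|/|S|\big)^d\sup_S|F| .
$$
For complex coefficients, apply the real statement to $|F|^2$.

Now let $F\neq0$ be homogeneous of degree $d\geq1$, and take for $S$ a cone in the unit ball. For a uniform unit filter $w$, we obtain
$$
\mathbb P\Big(|F(w)|<(\tau/4q)^d\max_{\|w'\|=1}|F(w')|\Big)\le\tau .
$$
In particular, $\mathbb P(|w(x)|<\tau)\le C\tau$ for each $x\in\mathbb T^D$.

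**(F3) Averaging.** Let $\pi$ be a fixed measure of finite mass $|\pi|$. Let $Z(y)\ge0$ be random with $\mathbb P(Z(y)<a)\le\tau$ for $\pi$-almost all $y$. Then $\int Z\,d\pi\ge a|\pi|/2$ with probability at least $1-2\tau$. This is Markov's inequality for $\pi\{Z<a\}$.

Conditioning on $u_l$ and taking $d\pi=|u_l|^2dx$ and $Z=|w_l(x^{[t_l]})|^2$ gives
$$
\mathbb P\big(\|J_l\|^2>\|v\|^2/\varepsilon\big)\le\mathbb P\big(q\|u_l\|^2>\|v\|^2/\varepsilon\big)\le C\sqrt\varepsilon .
\tag{4}
$$

**(F4) Peaks.** Let $u$ have degree at most $kH$ in each variable, and let $x^0$ maximize $|u|$ on $\mathbb T^D$. Then $\|u\|\le|u(x^0)|\le CH^{D/2}\|u\|$. By (F1), $|u|\le C|u(x^0)|$ on the polydisc of radius $1+1/H$ about $0$. By Cauchy's estimate, $|u|\ge|u(x^0)|/2$ on the polydisc of radius $c/H$ about $x^0$.

### A.2 Proofs of Section 2

#### A.2.1 Proof of Lemma 3

By (3), every element of $\ker J$ has the form $(a_lw_l)_l$. Its image is $(\sum_la_l)v$, which proves the first claim.

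Hence $(\ker J)^\perp$ consists of the tuples $\dot\theta=(aw_l+\xi_l)_l$ with $a\in\mathbb R$ and $\xi_l\perp w_l$. Requiring $\xi_l=0$ for all bad $l$ defines a subspace of codimension at most $qb$. Take $\dot\theta$ in this subspace with $\|\dot v\|=\|v\|$. Then $\sum_l\|\xi_l\|^2\le1/\varepsilon$ by (3). Since $\dot v=Hav+\sum_lJ_l\xi_l$,
$$
H|a|\le1+\varepsilon^{-1/2}\sum_l\|\xi_l\|\le2\sqrt H/\varepsilon .
$$
Thus $\|\dot\theta\|^2=Ha^2+\sum_l\|\xi_l\|^2\le5/\varepsilon^2$. The min-max principle gives the count of small eigenvalues.

The bad layers contribute a matrix of rank at most $qb$ to $K_\theta/\|v\|^2$. The other layers contribute a positive semidefinite matrix of trace at most $qH/\varepsilon$. The latter has at most $qH\varepsilon$ eigenvalues above $\varepsilon^{-2}$. ∎

#### A.2.2 Proof of Proposition 4

We have $\eta\le1/2$ and $N\le d\le\eta^{-C}$. Since $\dim E\ge1$, we also have $N\ge2k$. Let $|\cdot|_1$ be the $\ell^1$ norm. Both kinds of probes satisfy
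$$
|\mathcal O(fg)|_1\le|\mathcal Of|_1\,|\mathcal Og|_1,
\qquad
\|F\|\le(2/\eta)^{DN}|\mathcal OF|_1 ,
\tag{5}
$$
where $F$ is any polynomial of degree less than $N$ in each variable. The second inequality follows from Taylor's formula or from Lagrange's formula, respectively.

Let $\mathcal P_{\mathbb C}$ be the complexification of $\mathcal P_l$, and let $\mathcal Q\subset\mathcal P_{\mathbb C}$ consist of the filters with zero constant term. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Put $p(w)=w(x^0)^d$ for a jet probe and $p(w)=\prod_{x\in X}w(x)$ for a grid probe. Then
$$
M(w):\mathcal Q\to\mathbb C^{N^D},\qquad M(w)\xi=p(w)\,\Pi\,\mathcal O(\xi/w),
$$
is a matrix of homogeneous polynomials of degree $d-1$ in $w\in\mathcal P_{\mathbb C}$. We first show that no polynomial vector field of degree at most $qd$ is close to its kernel. We then deduce that $M(w)$ is injective with a good bound for most $w$.

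**Step 1: a ball of reference filters.** Let $w^\circ=4-\prod_mx_m^{k_l^{(m)}-1}$. The derivative $\partial w^\circ/\partial x_D$ does not vanish on the complex zero set of $w^\circ$, so $w^\circ$ is squarefree. A filter that vanishes on this zero set is therefore divisible by $w^\circ$. By its degrees it is a constant multiple of $w^\circ$, so it is zero if it lies in $\mathcal Q$. Hence there is a finite set $\mathcal Z$ of zeros of $w^\circ$ with
$$
\max_{a\in\mathcal Z}|\xi(a)|\ge c\|\xi\|\qquad\text{for all }\xi\in\mathcal Q .
$$

Apply the implicit function theorem at the points of $\mathcal Z$, with $w$ as a parameter. We obtain a closed ball $\Omega\subset\mathcal P_{\mathbb C}$ about $w^\circ$ with the following two properties.

- Every $w\in\Omega$ satisfies $|w|\ge2$ on $\mathbb T^D$.
- For every $w\in\Omega$ and every unit vector $\xi_0\in\mathcal Q$, there are $a\in\mathcal Z$ and a continuous map $\phi$ on $\{\zeta\in\mathbb C^D:\max_m|\zeta_m|\le c\}$ such that $x=\phi(\zeta)$ satisfies
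$$
x_m-a_m=\zeta_m\ \ (m<D),\qquad w(x)=\zeta_D,\qquad|x|\le C,\qquad|\xi_0(x)|\ge c .
\tag{6}
$$

The ball and the constants depend only on the filter format, for which there are finitely many choices. We write $\|\cdot\|_\Omega$ for the maximum of the norm over $\Omega$.

**Step 2: polynomial vector fields.** We claim that every polynomial map $\xi:\mathcal P_{\mathbb C}\to\mathcal Q$ of degree at most $qd$ satisfies
$$
\|M\xi\|_\Omega\ge\eta^{CN}\|\xi\|_\Omega .
\tag{7}
$$

Normalize $\|\xi\|_\Omega=1$ and put $S=\|M\xi\|_\Omega$. Fix $w\in\Omega$ such that $\xi_0=\xi(w)$ has norm one, and take $a$ and $\phi$ as in (6). Put $\ell_m=x_m-a_m$ for $m<D$, and $\ell_D=1$. These are filters, because all filter sizes are at least two. For $z\in\mathbb C^D$, let $w_z=w-\sum_mz_m\ell_m$, and expand in powers of $z$:
$$
\xi(w_z)=\sum_\nu\xi_\nu z^\nu,\qquad\frac{\xi(w_z)}{w_z}=\sum_\alpha f_\alpha z^\alpha .
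$$
Here $\xi_\nu\in\mathcal Q$, and the $f_\alpha$ are rational functions of $x$.

Let $R=Cd$ with $C$ large. For $\max_m|z_m|\le1/R$, the filter $w_z$ lies in the dilate of $\Omega$ by $1+1/d$, and $|w_z|\ge1$ on $\mathbb T^D$. In particular, $|p(w_z)|\ge1$. Now (F1) and Cauchy's estimates give
$$
\|\xi_\nu\|\le CR^{|\nu|},\qquad\|\Pi\,\mathcal Of_\alpha\|\le CSR^{|\alpha|}.
\tag{8}
$$

Let $n=\lfloor N/k\rfloor-1$. The number of multi-indices with $|\alpha|\le n$ is at least $(N/2k)^D/D!$, which exceeds $\dim E$. So there is a combination
$$
f=\sum_{|\alpha|\le n}b_\alpha f_\alpha\qquad\text{with}\qquad\sum_\alpha|b_\alpha|^2=1,\qquad\mathcal Of\perp E .
$$
By (8), $|\mathcal Of|_1\le\eta^{-CN}S$.

Put $b_\alpha=0$ for $|\alpha|>n$ and $Y_m=\ell_m/w$. Expanding $w/w_z=(1-\sum_mz_mY_m)^{-1}$ yields
$$
wf=\sum_\nu\xi_\nu\,g_\nu(Y),\qquad g_\nu(Y)=\sum_\alpha b_{\alpha+\nu}\frac{|\alpha|!}{\alpha!}\,Y^\alpha .
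\tag{9}
$$
Hence $F=w^{n+1}f$ is a linear combination of products of $n+1$ filters. It is a polynomial of degree less than $N$ in each variable. Using (5) and $|\mathcal Ow|_1\le CN^D$, we get
$$
\|F\|\le\eta^{-CN}S .
\tag{10}
$$

To bound $\|F\|$ from below, we evaluate it near the zero set of $w$. Let $r=c_1/R$ with a small constant $c_1$. Consider the torus
$$
\Sigma=\{Y\in\mathbb C^D:\ |Y_m|=r^{-1}\text{ for }m<D,\ \ |Y_D|=r^{-2}\}
$$
with its normalized Haar measure. For $Y\in\Sigma$, put
$$
x(Y)=\phi(Y_1/Y_D,\dots,Y_{D-1}/Y_D,1/Y_D).
$$
By (6), we have $\ell_m/w=Y_m$ for all $m$ and $|w|=r^2$ at the point $x(Y)$.

The monomials $Y^\alpha$ are orthogonal on $\Sigma$, and $|Y^\nu|\ge r^{-|\nu|}$ there. Moreover, $|\alpha|!/\alpha!$ is nondecreasing in each entry of $\alpha$. Therefore
$$
\|g_0\|_{L^2(\Sigma)}\ge1,\qquad\|g_\nu\|_{L^2(\Sigma)}\le r^{|\nu|}\|g_0\|_{L^2(\Sigma)} .
$$
Together with (6), (8) and (9), this gives
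$$
\big\|(wf)(x(\cdot))\big\|_{L^2(\Sigma)}\ge\Big(c-C\sum_{\nu\ne0}c_1^{|\nu|}\Big)\|g_0\|_{L^2(\Sigma)}\ge c/2
$$
if $c_1$ is small enough. So $|F(x)|\ge cr^{2n}$ at some point with $|x|\le C$. It follows that $\|F\|\ge C^{-N}r^{2n}\ge\eta^{CN}$. With (10), this proves (7).

**Step 3: minors.** Let $e=\dim\mathcal Q<q$. Let $S_j$ be the largest absolute value on $\Omega$ of a $j\times j$ minor of $M$, with $S_0=1$.

For $1\le j\le e$, take a submatrix attaining $S_{j-1}$ and adjoin one further column. The signed maximal minors of this $(j-1)\times j$ matrix, padded with zeros, form a polynomial map $\xi$. It has degree at most $qd$ and satisfies $\|\xi\|_\Omega\ge S_{j-1}$. By Laplace expansion, every entry of $M\xi$ is zero or, up to sign, a $j\times j$ minor of $M$. Hence (7) gives
$$
S_j\ge\eta^{CN}S_{j-1}\qquad(1\le j\le e).
$$
In particular, $S_e>0$.

Let $M'$ be an $e\times e$ submatrix attaining $S_e$, and now let $w$ be the random unit filter. By (F1) and (F2), with probability at least $1-\tau$,
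$$
|\det M'(w)|\ge(c\tau)^{qd}S_e .
$$
By (F1), all cofactors of $M'(w)$ have absolute value at most $C^dS_{e-1}$. Cramer's rule gives $\|M'(w)^{-1}\|\le(\tau\eta)^{-Cd}$. Almost surely $0<|p(w)|\le C^d$, so
$$
\operatorname{dist}\big(\mathcal O(\xi/w),E\big)=\frac{\|M(w)\xi\|}{|p(w)|}\ge(\tau\eta)^{Cd}\|\xi\|\qquad\text{for all }\xi\in\mathcal Q .
$$

Finally, let $\xi\in\mathcal P_l$ be orthogonal to $w$. Almost surely $w(0)\ne0$, so subtracting a multiple of $w$ moves $\xi$ into $\mathcal Q$. This does not decrease $\|\xi\|$. It does not change the distance to $E$, because $\mathcal O1\in E$. ∎

### A.3 Proofs of Section 3

#### A.3.1 Proof of Proposition 6

We may assume that direction $1$ is strided. We use a probe size $N$ and a window length $n$ divisible by $k$. Both are fixed in Step 2 and depend only on $D$ and $k$.

**Step 1: an orthogonal decomposition.** Equip $\mathbb T^D$ with the probability measure $d\pi=|v|^2dx/\|v\|^2$. The function $f=\dot v/v$ has $L^2(\pi)$ norm $\|\dot v\|/\|v\|$. For $l\ge1$, let $\Pi_l$ be conditional expectation under $\pi$ given $x^{[t_l]}$. The ranges of these orthogonal projections decrease with $l$, so the increments $(\Pi_l-\Pi_{l+1})f$ are orthogonal. Thus the functions $h_l=(\Pi_l-\Pi_{l+n})f$ satisfy
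$$
\sum_{l=1}^H\|h_l\|_{L^2(\pi)}^2\le n\,\frac{\|\dot v\|^2}{\|v\|^2}.
\tag{11}
$$

Fix $l\le H$. Put $y=x^{[t_l]}$, $T=t_{l+n}/t_l$ (componentwise) and $I=\{i\le H:l\le i<l+n\}$. Split the layers into those below, in and above $I$:
$$
v=P(x)\,W(y)\,Q(y^{[T]}),\qquad W(y)=\prod_{i\in I}w_i(y^{[t_i/t_l]}).
$$
Empty products equal one. Let $\dot P$ be the variation of $P$. Let $\rho(y)$ and $\sigma(y)$ be the averages of $|P|^2$ and $\dot P\,\overline P$ over the fiber $\{x:x^{[t_l]}=y\}$.

Averaging retains only the frequencies divisible by $t_l$. Hence $\rho$ and $\sigma$ are trigonometric polynomials in $y$. In a strided direction $m$, their degree is at most
$$
k\sum_{i<l}\frac{t_i^{(m)}}{t_l^{(m)}}\le k\sum_{j\ge1}2^{-\lfloor j/k\rfloor}\le b:=2k^2 .
$$
We have $\Pi_l(\dot P/P)=\sigma/\rho$. By (2), there is therefore a function $g$ with
$$
h_l=\frac{\sigma(y)}{\rho(y)}+\sum_{i\in I}\frac{\dot w_i}{w_i}(y^{[t_i/t_l]})+g(y^{[T]}).
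\tag{12}
$$

Put $\omega(y)=\rho(y)\,|Q(y^{[T]})|^2$. This weight depends only on the filters outside $I$. Under $\pi$, the variable $y$ has density $\omega|W|^2/\|v\|^2$. Hence
$$
\|v\|^2\,\|h_l\|_{L^2(\pi)}^2=\int\omega|W|^2|h_l|^2\,dy,\qquad\|v\|^2\le q^n\int\omega\,dy .
\tag{13}
$$

**Step 2: a grid on which the weight varies little.** Put $A=2^{n/k}$ and assume $A>b$. In a strided direction we have $A\le T^{(m)}\le k^n$, and we set $\alpha_m=2\pi/T^{(m)}$. In an unstrided direction we set $\alpha_m=1/(AH)$. Let
$$
\Gamma=\prod_{m=1}^D\{e^{\mathrm ij\alpha_m}:0\le j<N\}.
$$
We claim that
$$
\int|\omega(yz)-\omega(y)|\,dy\le\frac{CN}{A}\int\omega\,dy\qquad\text{for all }z\in\Gamma,
\tag{14}
$$
with $C$ independent of $N$ and $n$. By the triangle inequality and translation invariance, it suffices to shift one coordinate $m$.

If $m$ is unstrided, then $\omega$ has degree at most $kH$ in $y_m$. By Bernstein's inequality in $L^1$, its angular derivative has $L^1$ norm at most $kH\int\omega$. This gives (14).

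If $m$ is strided, the shift leaves $Q(y^{[T]})$ unchanged. Write $\rho=\sum_{|j|\le b}\rho_jy_m^j$, where the $\rho_j$ depend on the other coordinates. Since $\rho\ge0$, we have $|\rho_j|\le\rho_0$. Hence $|\rho(yz)-\rho(y)|\le CN\rho_0/A$. The frequencies of $|Q(y^{[T]})|^2$ in $y_m$ are multiples of $T^{(m)}>b$, so $\int\rho_0|Q(y^{[T]})|^2dy=\int\omega\,dy$. This proves (14).

Let $n$ be the least multiple of $k$ with $A\ge C_1N^{D+1}$, where $C_1$ is a large constant. Then $n\le C\log N$. We can therefore fix $N$ so large that
$$
(2b+1)N^{D-1}+qn\le c_0N^D .
\tag{15}
$$
From now on, constants may depend on $N$ and $n$. Put $\omega_*(y)=\min_{z\in\Gamma}\omega(yz)$. Summing (14) over $\Gamma$ and using (13), we get
$$
\int\omega_*\,dy\ge\frac12\int\omega\,dy\ge c\|v\|^2 .
\tag{16}
$$
Each translate $y\Gamma$ defines a grid probe with $\eta=c/L$.

**Step 3: applying Proposition 4.** Fix $y$ with $\omega_*(y)>0$. Then $\rho$ has no zero on $X=y\Gamma$, and almost surely neither has $W$. Let $E_y\subset\mathbb C^X$ be spanned by the following functions of $y'\in X$:

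- all $\psi/\rho$, where $\psi:X\to\mathbb C$ agrees with some trigonometric polynomial of degree at most $b$ on each of the $N^{D-1}$ lines of $X$ in direction $1$;
- all $(\xi/w_i)(y'^{[t_i/t_l]})$ with $i\in I\setminus\{l\}$ and $\xi\in\mathcal P_i$.

This space contains the constants and depends on neither $w_l$ nor $\dot\theta$. By (15), its dimension is at most $c_0N^D$.

The last term in (12) is constant on each line of $X$ in direction $1$. Hence $\sigma/\rho+g=(\sigma+g\rho)/\rho$ restricts to an element of $E_y$. Consequently,
$$
h_l|_X\in(\xi_l/w_l)|_X+E_y .
$$
Define
$$
Z(y)=\min_X|W|^2\cdot\min_{\xi\perp w_l,\ \|\xi\|=1}\operatorname{dist}\big((\xi/w_l)|_X,E_y\big)^2,
\qquad
\gamma_l=\frac{\int\omega_*Z\,dy}{nN^D\|v\|^2}.
$$
Averaging over the translations by $\Gamma$ gives
$$
\int\omega|W|^2|h_l|^2dy
=N^{-D}\int\sum_{y'\in y\Gamma}\big(\omega|W|^2|h_l|^2\big)(y')\,dy
\ge N^{-D}\|\xi_l\|^2\int\omega_*Z\,dy .
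$$
By (13), this says that $\|h_l\|^2_{L^2(\pi)}\ge n\gamma_l\|\xi_l\|^2$. So (11) implies (3).

It remains to estimate $\gamma_l$. Condition on the filters outside $I$, and fix $y$ with $\omega_*(y)>0$. By (F2) and a union bound, $\min_X|W|\ge\tau^n$ except with probability $C\tau$. Proposition 4, applied conditionally on all filters other than $w_l$, bounds the second factor of $Z(y)$. Together,
$$
\mathbb P\big(Z(y)<(\tau/L)^C\big)\le C\tau .
$$
Now apply (F3) to the measure $\omega_*dy$ and use (16). This gives $\gamma_l\ge c(\tau/L)^C$ except with probability $C\tau$. Since $\tau\le1/2$, the factor $c$ can be absorbed into the exponent. ∎

#### A.3.2 Proof of Theorem 5

By Proposition 6, all $\gamma_l$ are positive almost surely, so Lemma 3 applies.

a) Take $\tau=H^{-2}$ and $\varepsilon=H^{-C}$ with $C$ so large that also $qH\varepsilon<1$. By Proposition 6 and (4), each layer is bad with probability at most $CH^{-2}$. So with probability $1-C/H$ no layer is bad. Then all $\lambda_j$ lie in $[\varepsilon^2/5,\varepsilon^{-2}]$.

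b) Here $L=1$, so for every $\varepsilon$ each layer is bad with probability at most $C\varepsilon^c$. By Lemma 3, the expected number of $\lambda_j$ outside $[\varepsilon^2/5,\varepsilon^{-2}]$ is at most $C\varepsilon^cH$. Renaming $\varepsilon$ gives the claim.

c) Call $l$ tame if $\|J_l\|^2\le\frac12\sqrt H\,\|v\|^2$. By (4) and Markov's inequality, at least $H/2$ layers are tame with probability $1-CH^{-1/4}$. By (1), it suffices to consider $K=\sum_l\beta_l^{-1}J_lJ_l^\top$.

Since $J_lw_l=v$, we have $\|J_l^\top v\|\ge\|v\|^2$. So the largest eigenvalue of $K$ is at least $\|v\|^2\sum_l\beta_l^{-1}$. Let $i$ be a tame layer with the largest $\beta_i$. Then $\sum_l\beta_l^{-1}\ge H/(2\beta_i)$.

A unit vector in block $i$ that is orthogonal to $w_i$ is orthogonal to the kernel of $[\beta_1^{-1/2}J_1|\cdots|\beta_H^{-1/2}J_H]$. Hence the smallest nonzero eigenvalue of $K$ is at most $\|J_i\|^2/\beta_i\le\sqrt H\,\|v\|^2/(2\beta_i)$. The ratio is at least $\sqrt H$. ∎

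### A.4 Proofs of Section 4

All $t_l$ now equal $(1,\dots,1)$, so (F4) applies to $u_l$, $v$ and $\dot v$. We may assume that $H$ is large, since otherwise the probability bound is vacuous. In parts b) and c), we work on the event of part a), on which $\ker J$ is given by Lemma 3.

#### A.4.1 Proof of Theorem 7a)

Fix $l$ and condition on the other filters. Let $x^0$ maximize $|u_l|$ on $\mathbb T^D$. Then $w_i(x^0)\neq0$ for all $i\ne l$. Let $\mathcal O$ be the jet probe at $x^0$ of size $N=\lceil(qH/c_0)^{1/D}\rceil$, and put
$$
E=\operatorname{span}_{\mathbb C}\{\mathcal O(\xi/w_i):i\ne l,\ \xi\in\mathcal P_i\}.
$$
Then $\mathcal O1\in E$ and $\dim E\le qH\le c_0N^D$. By (2), $\mathcal O(\dot v/v)\in\mathcal O(\xi_l/w_l)+E$.

Apply Proposition 4 and (F2) with $\tau=H^{-3}$. With probability $1-CH^{-3}$, we have $|w_l(x^0)|\ge H^{-3}$ and
$$
\|\mathcal O(\dot v/v)\|\ge H^{-CN}\|\xi_l\|\qquad\text{for all }\dot\theta .
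$$

On the polydisc of radius $cH^{-3}$ about $x^0$, we then have $|w_l|\ge H^{-3}/2$. By (F4), we also have $|u_l|\ge\|u_l\|/2\ge c\|v\|$ and $|\dot v|\le CH^{D/2}\|\dot v\|$ there. Cauchy's estimates give
$$
\|\mathcal O(\dot v/v)\|\le H^{CN}\|\dot v\|/\|v\| .
$$
Thus $\|\xi_l\|\le H^{CN}\|\dot v\|/\|v\|$. A union bound and summation over $l$ give (3) with $\gamma_l=H^{-CN}$.

By (4), with probability $1-C/H$ we also have $\|J_l\|^2\le H^4\|v\|^2$ for all $l$. Then all $\lambda_j$ are at most $H^5$. Lemma 3 with $\varepsilon=H^{-CN}$ gives the lower bound.

Now let $D=1$, and write $\langle z\rangle=\max(1,|z|)$. Condition on $w_l$, and let $z$ be one of its complex roots. For $i\ne l$, the linear form $w_i\mapsto w_i(z)/\langle z\rangle^{k_i-1}$ has maximum modulus at least one on the unit sphere. By (F2), its absolute moment of order $-1/2$ is at most $C$. Independence and Markov's inequality give
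$$
|u_l(z)|\ge e^{-CH}\langle z\rangle^{\deg u_l}
$$
except with probability $e^{-H}$.

Apply (F2) also to the leading coefficient of $w_l$ and, if $k_l\ge3$, to its discriminant. Except with probability $Ce^{-H}$, the $k_l-1$ roots of $w_l$ have modulus at most $e^{CH}$ and mutual distance at least $e^{-CH}$. At each root,
$$
|\dot w_l(z)\,u_l(z)|=|\dot v(z)|\le\sqrt{kH}\,\langle z\rangle^{\deg v}\|\dot v\| ,
$$
so $|\dot w_l(z)|\le e^{CH}\|\dot v\|$. By Lagrange interpolation, the remainder of $\dot w_l$ modulo $w_l$ has norm at most $e^{CH}\|\dot v\|$. This remainder differs from $\dot w_l$ by a scalar multiple of $w_l$, so its norm is at least $\|\xi_l\|$. Since $\|v\|\le q^{H/2}$, a union bound gives (3) with $\gamma_l=e^{-CH}$. We conclude as before. ∎

#### A.4.2 Proof of Theorem 7b)

For an integer $n\ge1$, put $e_l=(1-|w_l|^2/q)^n$ on $\mathbb T^D$. Then $0\le e_l\le\exp(-n|w_l|^2/q)$. Moreover,
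$$
\frac{1-e_l}{w_l}=\frac{\overline{w_l}}{q}\sum_{j<n}\big(1-|w_l|^2/q\big)^j
$$
is a trigonometric polynomial of degree at most $nk$ in each variable. Regard $J$ as a map into $L^2(\mathbb T^D)$, and write $J=J'+J''$ with
$$
J'\dot\theta=v\sum_l\dot w_l\,\frac{1-e_l}{w_l},\qquad J''\dot\theta=\sum_l\dot w_lu_le_l .
$$
The degree bound gives $\operatorname{rank}J'\le C_2n^D$ for a constant $C_2$.

Call layer $l$ zero-free if $|w_l|\ge1/2$ on $\mathbb T^D$. This holds for all filters near the constant filter $1$, so it has probability at least $c$. By independence, with probability $1-e^{-cH}$ there are at least $c_2H$ zero-free layers, for a constant $c_2$.

Take $n=\lfloor(c_2H/2C_2)^{1/D}\rfloor$. Let $U$ be the space of tuples $\xi=(\xi_l)_l$ that are supported on zero-free layers and satisfy $\xi_l\perp w_l$ and $J'\xi=0$. Then $\dim U\ge c_2H/2$ and $U\perp\ker J$. For $\xi\in U$, we have $J\xi=v\sum_l\xi_le_l/w_l$, and hence
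$$
\|J\xi\|\le2\sqrt{qH}\,e^{-n/(4q)}\|v\|\|\xi\|\le e^{-cH^{1/D}}\|v\|\|\xi\| .
\tag{17}
$$
The min-max principle proves the first assertion.

For the second assertion, take $n=\lceil H^{1/(2D)}\rceil$ instead. By (F2), $\mathbb E\,e_l(x)^2\le Cn^{-1/2}$ for every $x$. Conditioning on $u_l$ and using Markov's inequality gives
$$
\mathbb P\big(\|u_le_l\|^2>n^{-1/4}\|u_l\|^2\big)\le Cn^{-1/4}.
$$
The $l$-th block of $J''$ satisfies $\|J_l''\|^2\le q\|u_le_l\|^2$. With (4) for $\varepsilon=n^{-1/8}$, we obtain
$$
\mathbb P\big(\|J''_l\|^2>n^{-1/8}\|v\|^2\big)\le Cn^{-1/16}.
$$
So with probability $1-Cn^{-1/32}$, at most $Hn^{-1/32}$ blocks exceed this bound.

In that case $J/\|v\|$ is a sum of two maps. The first has rank at most $C\sqrt H+qHn^{-1/32}$. The second has squared Hilbert–Schmidt norm at most $qHn^{-1/8}$, so at most $qHn^{-1/16}$ of its squared singular values exceed $n^{-1/16}$. Therefore at most $CH^{1-c}$ of the $\lambda_j$ exceed $n^{-1/16}$. ∎

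#### A.4.3 Proof of Theorem 7c)

We first show that each block of $J$ is well conditioned by itself:
$$
\|J_l\psi\|=\|\psi u_l\|\ge H^{-C}\|v\|\|\psi\|\qquad\text{for all }\psi\in\mathcal P_l .
\tag{18}
$$
Consider the polydisc of radius $c/H$ about a maximizer of $|u_l|$ on $\mathbb T^D$. By (F4), we have $|u_l|\ge c\|v\|$ and $|\psi u_l|\le CH^{D/2}\|\psi u_l\|$ on it. By (F1), it contains a point where $|\psi|\ge H^{-C}\|\psi\|$. This proves (18).

Now fix $B$, and give the parameter space the norm $\|\dot\theta\|_B^2=\sum_l\dot w_l^\top B_l^{-1}\dot w_l$. The nonzero eigenvalues of $K^B$ are the squared nonzero singular values of $J$ for this norm. Call the largest one $\Lambda_+$ and the smallest one $\Lambda_-$.

Take a Euclidean unit vector $\xi$ in the space $U$ from (17). Let $\zeta=(a_lw_l)_l$ be the element of $\ker J$ closest to $\xi$ in the norm $\|\cdot\|_B$. Then
$$
\Lambda_-\|\xi-\zeta\|_B^2\le\|J\xi\|^2\le e^{-cH^{1/D}}\|v\|^2 .
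$$
On the other hand, we can apply the bound $\|J\dot\theta\|^2\le\Lambda_+\|\dot\theta\|_B^2$ to each block of $\xi-\zeta$ separately. With (18) and $\xi_l\perp w_l$, this gives
$$
\Lambda_+\|\xi-\zeta\|_B^2\ge\sum_l\|J_l(\xi_l-a_lw_l)\|^2\ge H^{-C}\|v\|^2\sum_l\|\xi_l\|^2=H^{-C}\|v\|^2 .
$$
Hence $\kappa(K^B)\ge H^{-C}e^{cH^{1/D}}$. For large $H$, the factor $H^{-C}$ is absorbed by decreasing $c$. The event on which this holds does not depend on $B$. The statement about $K_{\theta_\beta}$ follows from (1) with $B_l=\beta_l^{-1}I$. ∎
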